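# Uniqueness and optimal Bayesian inference for nonlinear parabolic systems observed along a single solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering a nonlinear parabolic system
$$\partial_tu=F(x,t,u,\nabla u,\dots,\nabla^{2m}u)$$
from one of its solutions, where $F$ is only $C^a$ in $x$ and analytic in its other arguments. Let the initial state be a Whittle–Matérn field of non-integer regularity $\gamma>2m$. We show that almost surely one solution determines $F$, simultaneously for all such equations, if and only if $a\ge\gamma-2m$. We then study periodic equations made of finitely many known terms, each with an unknown coefficient field. The data are $N$ noisy point values of one solution, whose initial state is also unknown. We prove a two-sided Lipschitz stability estimate, and show that rescaled Gaussian priors recover all $\alpha$-regular coefficients at the rate $N^{-\alpha/(2\alpha+4m+d)}$. This rate is minimax optimal, even against designs that start a new experiment for every observation. A Bernstein–von Mises theorem holds for all smooth linear functionals.

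## 1 Introduction

A spreading population or a chemical reaction can often be observed only once, from a state that the observer neither chooses nor knows. The data then take the form
$$Y_i=u(Z_i)+W_i,\qquad i=1,\dots,N,\tag{1}$$
where $u$ is one solution of a parabolic partial differential equation (PDE), the $Z_i$ are points in space-time and the $W_i$ are Gaussian errors. The inverse problem is to find the equation. In the Bayesian approach [22] one places a Gaussian prior on its coefficients and draws conclusions from the posterior distribution. A frequentist theory for such methods has been developed in [6, 15, 16, 17].

Kekkonen [11] studied the heat equation $\partial_tu=\frac12\Delta u-\theta(x)u$ with known positive initial and boundary values. She showed that the minimax rate for an $\alpha$-regular absorption term is $N^{-\alpha/(2\alpha+4+d)}$, and that truncated Gaussian priors attain it. Koers, Szabó and van der Vaart [12] treat this equation by reduction to a linear problem. Magra, van der Meulen and van der Vaart [14] add an unknown constant diffusivity and prove a Bernstein–von Mises theorem for it. Jambhale [10] proves Hölder stability and posterior consistency for a scalar diffusivity field, given the reaction term and a generic initial state. In each of these results the equation contains one unknown function, and the argument is tailored to it.

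In applications the diffusion, drift and reaction terms are often all unknown, and they are fitted together from a dictionary of candidates [19]. The first obstacle is uniqueness. A solution visits a set of dimension at most $d+1$ in the much larger domain of $F$, and a steady state or a travelling wave solves many different equations. Scholl, Bacho, Boche and Kutyniok [20] give criteria for a function to solve only one equation in a given class. He, Zhao and Zhong [8] show that a fixed linear operator with variable coefficients is identified from a random initial state. Boullé, Halikias, Otto and Townsend [3] prove a zero–one law for identifying finitely many constants from a random input. For elliptic equations, Bal and Uhlmann [2] recover general coefficients from several suitably independent solutions. None of these works gives statistical rates.

In this paper we show that roughness of the initial state removes the obstacle, for fully nonlinear parabolic systems of any order and in any dimension.

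* Almost every Whittle–Matérn field of regularity $\gamma$ distinguishes all equations that are $C^a$ in $x$ and analytic otherwise, exactly when $a\ge\gamma-2m$ (Theorem 3). The exceptional null set does not depend on the equation. The result is local, and needs no dictionary, no forcing and no knowledge of boundary conditions.
* On the torus, for any finite dictionary, all coefficient fields and the initial state depend Lipschitz continuously on the solution, in sharp norms (Theorem 5). The observations may begin after the roughness has been smoothed out.
* Untruncated rescaled Gaussian priors recover all coefficients at the minimax rate, and give asymptotically exact and efficient credible intervals (Theorems 6–8).

For second order equations our rate equals that of [11]. So the whole equation can be learned from one trajectory, with unknown initial state, at the rate of the absorption term alone.

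The main step is a short-time expansion. At each point $x$, the derivatives of $u$ are polynomials in $t$ plus a fluctuation inherited from the initial state. We prove that the rescaled fluctuation accumulates on a set of positive Lebesgue measure, simultaneously for all points and all principal symbols. This rules out any analytic relation among the derivatives. The principle that roughness forces uniqueness is known in rough path theory [5, 7], and a single realisation of a rough source was used for the wave equation in [9]. The statistical arguments follow the general schemes of [4, 6, 15, 16, 17].

Section 2 introduces the equations and the statistical model. Section 3 contains the results, which are proved in Section 4.

## 2 A statistical inverse problem for parabolic systems

### 2.1 Function spaces and parabolic equations

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $Q=\mathbb T^d\times(0,T)$. Solutions take values in $\mathbb R^n$ and equations have order $2m$. We write
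$$Ju=(\partial^\nu u)_{|\nu|\le2m}\in\mathbb R^q$$
for the vector of spatial derivatives, and $z=(z_\nu)$ for a point of $\mathbb R^q$. The Hölder and Sobolev spaces in $x$ are $C^s$ and $H^s$. For non-integer $s$, $\mathcal C^s=C^{s,s/2m}$ is the parabolic Hölder space, and
$$H^{2m,1}=L^2((0,T);H^{2m})\cap H^1((0,T);L^2).$$
We put $\langle k\rangle=(1+|k|^2)^{1/2}$, and use $\lesssim$ for inequalities up to a constant.

Let $\mathfrak A$ be the set of families $A=(A_\nu)_{|\nu|=2m}$ of real $n\times n$ matrices such that all eigenvalues of $A(i\xi)=\sum A_\nu(i\xi)^\nu$ have negative real part when $\xi\ne0$. This is parabolicity in the sense of Petrovskii. The set $\mathfrak A$ is open.

We use the following classical result ([21], [13, Chapter VII]). Let $\mathcal L=\sum_{|\nu|\le 2m}B_\nu(x,t)\partial^\nu$ have coefficients in $\mathcal C^s(\overline Q)$, with $s>0$ non-integer, and leading coefficients in $\mathfrak A$ at every point. Then $w\mapsto(\partial_tw-\mathcal Lw,\,w(0))$ is an isomorphism
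$$\mathcal C^{2m+s}(\overline Q)\to\mathcal C^s(\overline Q)\times C^{2m+s}\qquad\text{and}\qquad H^{2m,1}\to L^2(Q)\times H^m.\tag{2}$$

**Definition 1.** Let $\mathcal O\subset\mathbb T^d$ be open and $a>0$. The class $\mathcal E^a$ consists of the maps $F:\mathcal O\times\mathbb R\times\mathbb R^q\to\mathbb R^n$ such that $F(x,\cdot,\cdot)$ is real analytic for each $x$, and $(t,z)\mapsto F(\cdot,t,z)$ is smooth with values in $C^a_{\rm loc}(\mathcal O)$. A *parabolic solution* of
$$\partial_tu=F(x,t,Ju)\quad\text{on }\mathcal O\times[0,T]\tag{3}$$
is a solution that is locally in $\mathcal C^{2m+\epsilon}$ for some $\epsilon>0$ and satisfies $(\partial_{z_\nu}F(x,t,Ju))_{|\nu|=2m}\in\mathfrak A$ everywhere.

No boundary condition is imposed. After a dilation, any bounded domain of $\mathbb R^d$ can serve as $\mathcal O$.

### 2.2 The measurement model and Bayesian approach

For the statistical results we take $\mathcal O=\mathbb T^d$. Fix real analytic maps $\Phi_0,\dots,\Phi_p:\mathbb R^q\to\mathbb R^n$ with $\Phi_1,\dots,\Phi_p$ linearly independent, and consider
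$$\partial_tu=F_\theta(x,Ju):=\Phi_0(Ju)+\sum_{j=1}^p\theta_j(x)\Phi_j(Ju),\qquad u(\cdot,0)=v.\tag{4}$$
We write $\Phi$ for the $n\times p$ matrix with columns $\Phi_1,\dots,\Phi_p$. The unknown parameter is $f=(\theta,v)$. The model includes all autonomous linear parabolic systems with a source term. It also includes heterogeneous Fisher–KPP, Lotka–Volterra, Keller–Segel, Cahn–Hilliard and Kuramoto–Sivashinsky equations.

Fix a non-integer $\beta$ and numbers $b,\alpha$ with
$$\beta>2m,\qquad b>\beta+m+d/2,\qquad\alpha>b+d/2.$$
Any $\alpha>3m+d$ is admissible. Put $\mathcal B=C^\beta\times C^{\beta+2m}$ and $\mathcal X=\mathcal C^{\beta+2m}(\overline Q)$. Let $\mathcal P\subset\mathcal B$ be the set of $f$ for which (4) has a parabolic solution $u_f\in\mathcal X$. By Proposition 11 below, $u_f$ is unique, $\mathcal P$ is open, and $G(f)=u_f$ is a smooth map. We denote its derivative at $f$ by $\mathbb I_f$.

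We observe $\mathbf D_N=(Y_i,Z_i)_{i\le N}$ from (1) with $u=G(f)$. The $Z_i$ follow the uniform law $\mu$ on $Q$, the $W_i$ are $\mathcal N(0,I_n)$, and all are independent. The law of the data is $P_f^N$.

We measure parameters in the spaces
$$\mathbb H^s=H^s(\mathbb T^d;\mathbb R^p)\times H^{s+m}(\mathbb T^d;\mathbb R^n).$$
Let $(e_j)$ be the real trigonometric orthonormal basis of $\mathbb H^0$, and put $\lambda_j=\langle k\rangle$ if $e_j$ has frequency $k$. The norm of $\mathbb H^s$ is given by $\|f\|_s^2=\sum\lambda_j^{2s}f_j^2$. The embedding $\mathbb H^b\subset\mathcal B$ is compact. Set
$$K=N^{1/(2\alpha+4m+d)},\qquad\delta_N=K^{-\alpha-2m},\qquad\text{so that }N\delta_N^2=K^d.$$
Let $\Pi_N'$ be the law on $\mathbb H^b$ of
$$K^{-d/2}\sum_j\lambda_j^{-\alpha}g_je_j,\qquad g_j\overset{\rm iid}\sim\mathcal N(0,1).\tag{5}$$
This is a Whittle–Matérn prior with the rescaling used in [6, 11, 15].

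Since (4) need not be solvable for every $f$, we fix a set $\Theta\subset\mathcal P$ that is closed in $\mathcal B$ and use the prior $\Pi_N=\Pi_N'(\cdot\mid\Theta)$. For scalar linear equations of second order, $\Theta$ can be defined by a lower bound on the diffusion matrix. In general one can take the points at distance at least $\epsilon$ from $\mathcal B\setminus\mathcal P$. The posterior is
$$d\Pi_N(f\mid\mathbf D_N)\propto e^{\ell_N(f)}d\Pi_N(f),\qquad\ell_N(f)=-\frac12\sum_{i=1}^N|Y_i-G(f)(Z_i)|^2.$$

**Definition 2.** A parameter $f\in\mathcal P$ is *exciting* if
$$\int_0^T\Phi(Ju_f(x,t))^\top\Phi(Ju_f(x,t))\,dt$$
is positive definite for every $x\in\mathbb T^d$.

The name is borrowed from system identification. For the absorption problem of [11] this matrix is the number $\int_0^Tu_f^2\,dt$, which is positive for positive data. No such sign argument is available for a general dictionary.

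## 3 Uniqueness and posterior consistency results

### 3.1 Rough initial states

Let $\gamma>2m$ be a non-integer. The periodic Whittle–Matérn field of regularity $\gamma$ is
$$U(x)=\sum_{k\in\mathbb Z^d}\langle k\rangle^{-\gamma-d/2}\big(g_k\cos k\cdot x+g_k'\sin k\cdot x\big),\qquad g_k,g_k'\overset{\rm iid}\sim\mathcal N(0,I_n).$$
Almost surely $U\in C^s$ for all $s<\gamma$. We consider initial states
$$v=V+cU,\qquad c\ne0,\quad V\in C^{\gamma'}\text{ for some }\gamma'>\gamma.\tag{6}$$
The rough part may thus be an arbitrarily small perturbation of any smoother state.

**Theorem 3.** *There is an event of probability one on which the following statements hold for every open $\mathcal O$, every $T>0$ and every $v$ as in (6).*

*(i) Let $a\ge\gamma-2m$ and $F,\tilde F\in\mathcal E^a$. If a parabolic solution of (3) with $u(\cdot,0)=v$ also solves $\partial_tu=\tilde F(x,t,Ju)$, then $F=\tilde F$.*

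*(ii) Let $a>\gamma-2m$ and $F\in\mathcal E^a$, and let $u$ be a parabolic solution of (3) with $u(\cdot,0)=v$. Let $x\in\mathcal O$, and let $R$ be a real analytic function near $(0,Jv(x))$ such that $R(t,Ju(x,t))=0$ for all small $t>0$. Then $R$ vanishes near $(0,Jv(x))$.*

*(iii) If $0<a<\gamma-2m$, the conclusion of (i) is false.*

Analyticity cannot be replaced by smoothness, because a smooth $F$ can be modified away from the set that the solution visits. The proof of (iii) also shows that no smooth initial state has property (i).

Part (ii) holds at every point, not merely at almost every point. This is what leads to stability.

**Corollary 4.** *On the event of Theorem 3, let $\theta\in C^a$ with $a>\gamma-2m$, and let $u$ be a parabolic solution of (4) with $v$ as in (6). Then*
$$\int_{t_0}^{t_1}\Phi(Ju(x,t))^\top\Phi(Ju(x,t))\,dt$$
*is positive definite for all $x\in\mathbb T^d$ and all $0\le t_0<t_1\le T$.*

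In particular, the exciting parameters are open and dense in $\mathcal P\cap\mathbb H^\alpha$. For density, approximate $f$ by a smooth pair and add a small multiple of $U$, with $\gamma>\alpha+m$, to the initial state.

**Theorem 5.** *Let $\mathcal K\subset\mathcal P$ be compact in $\mathcal B$ and let $f_0$ be exciting. Then*
$$C^{-1}\|f-f_0\|_{-2m}\le\|G(f)-G(f_0)\|_{L^2(\mu)}\le C\|f-f_0\|_{-2m},\qquad f\in\mathcal K.\tag{7}$$
*The constant is uniform over compact sets of exciting $f_0$. Moreover, for $f_0\in\mathcal P$, the estimate $\|h\|_{-2m}\lesssim\|\mathbb I_{f_0}h\|_{L^2(\mu)}$ holds for all $h$ if and only if $f_0$ is exciting.*

### 3.2 Rescaled Gaussian priors

**Theorem 6.** *Let $\mathcal F$ be a bounded subset of $\mathbb H^\alpha$ whose closure in $\mathcal B$ consists of exciting interior points of $\Theta$. There is $L>0$ such that, for every $s\in[-2m,b]$ and uniformly in $f_0\in\mathcal F$,*
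$$\Pi_N\Big(f:\|f-f_0\|_s>LN^{-\frac{\alpha-s}{2\alpha+4m+d}}\,\Big|\,\mathbf D_N\Big)\to0\quad\text{in }P_{f_0}^N\text{-probability}.$$
*With probability tending to one, uniformly in $f_0\in\mathcal F$, the posterior mean lies within the same distance of $f_0$.*

For $s=0$ this gives the rate $N^{-\alpha/(2\alpha+4m+d)}$ in $L^2$ for every coefficient. Unlike in [11], the prior need not be truncated to reach it.

Corollary 4 verifies the excitation hypothesis in two situations. Let $\alpha$ be an integer and $\theta_0\in C^\alpha$.

* If $v_0$ has the form (6) with $\alpha+m<\gamma<\alpha+2m$, then $f_0\in\mathbb H^\alpha$, and $f_0$ is exciting whenever it lies in $\mathcal P$.
* Suppose that the system was started at an unknown earlier time from a state (6), with any $\gamma\in(2m,\alpha+2m)$. Its state $v_0$ at the beginning of the observations lies in $H^{\alpha+m}$ by interior Schauder estimates, and $f_0$ is again exciting.

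As an example, consider
$$\partial_tu=\sum_{i,j}D_{ij}(x)\partial_i\partial_ju+\sum_iB_i(x)\partial_iu+B_0(x)u+S(x),$$
with $D$ symmetric and $\Theta=\{D\ge D_{\min}I\}$, where $D_{\min}>0$. Take an integer $\alpha>d+3$ and $\gamma=\alpha+3/2$. For almost every realisation $v_0=U$, the posterior recovers all the coefficients at the rate $N^{-\alpha/(2\alpha+4+d)}$. This holds uniformly over all coefficients in a $C^\alpha$ ball with $D\ge2D_{\min}I$.

The next theorem shows that the rate cannot be improved, even with many trajectories.

**Theorem 7.** *Let $\mathcal V\subset C^{\beta+2m}$ be compact, with $\{\theta_0\}\times\mathcal V\subset\mathcal P$. Suppose that $Y_i=G(\theta,v_i)(Z_i)+W_i$, where each $v_i\in\mathcal V$ is known and may depend on the earlier observations. For every small $\epsilon>0$ there is $c_*>0$ such that, for each $j\le p$,*
$$\liminf_{N\to\infty}\ \inf\ \sup_\theta\ P_\theta^N\Big(\|\hat\theta_j-\theta_j\|_{L^2}>c_*N^{-\frac{\alpha}{2\alpha+4m+d}}\Big)\ge\frac12.$$
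*The infimum is over all estimators and all rules for choosing the $v_i$. The supremum is over $\|\theta-\theta_0\|_{C^\alpha}+\|\theta-\theta_0\|_{H^\alpha}\le\epsilon$.*

Finally we turn to uncertainty quantification. For a smooth non-zero $\psi:\mathbb T^d\to\mathbb R^{p+n}$, let
$$\Psi(f)=\int_{\mathbb T^d}f\cdot\psi,\qquad\sigma_\psi^2=\sup_{h\ne0}\frac{\Psi(h)^2}{\|\mathbb I_{f_0}h\|^2_{L^2(\mu)}}.$$
Here $\sigma_\psi^2$ is the Cramér–Rao bound for $\Psi$. By Theorem 5 it is finite at exciting parameters. For steady-state diffusion the corresponding bound can be infinite [18].

**Theorem 8.** *Assume also that $\beta>d/2$ and $\alpha\ge2b+2m+1$. Let $f_0\in\mathbb H^\alpha$ be an exciting interior point of $\Theta$. There are random variables $\hat\Psi_N$ with $\sqrt N(\hat\Psi_N-\Psi(f_0))\to\mathcal N(0,\sigma_\psi^2)$ in law under $P^N_{f_0}$, such that the posterior law of $\sqrt N(\Psi(f)-\hat\Psi_N)$ converges weakly to $\mathcal N(0,\sigma_\psi^2)$ in $P_{f_0}^N$-probability.*

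Posterior quantile intervals for $\Psi(f)$ are therefore asymptotically exact, efficient confidence intervals, under the same prior that attains the minimax rate.

The statistical results are limited to the torus and to a fixed finite dictionary. We do not track how the constants depend on the dictionary, and the prior uses the value of $\alpha$.

## 4 Proofs

### 4.1 Proofs of the main results

The proofs rest on three propositions, which are proved in Section 4.2. For $A\in\mathfrak A$ let $A(\partial)=\sum A_\nu\partial^\nu$. For $0<r\le1$ define $\zeta(x,A,r)\in\mathbb R^q$ by
$$\zeta_\nu(x,A,r)=r^{|\nu|-\gamma}\Big(\partial^\nu e^{r^{2m}A(\partial)}U(x)-\sum_{l:\,2ml+|\nu|<\gamma}\frac{r^{2ml}}{l!}\partial^\nu A(\partial)^lU(x)\Big).\tag{8}$$
Let $\mathcal Z(x,A)\subset\mathbb R^q$ be the closed set of cluster points of $\zeta(x,A,r)$ as $r\to0$.

**Proposition 9.** *Suppose that $U\in C^s$ for all $s<\gamma$. Let $F\in\mathcal E^a$ with $a\ge\gamma-2m$, and let $u$ be a parabolic solution of (3) with initial state (6). Fix $x\in\mathcal O$ and put $A=(\partial_{z_\nu}F(x,0,Jv(x)))_{|\nu|=2m}$. There is a polynomial $P:\mathbb R\to\mathbb R^q$ with $P(0)=Jv(x)$ such that*
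$$\partial^\nu u(x,r^{2m})=P_\nu(r^{2m})+r^{\gamma-|\nu|}\big(c\,\zeta_\nu(x,A,r)+e_\nu(r)\big),\qquad|\nu|\le2m.\tag{9}$$
*Here $e(r)=O(1)$ as $r\to0$, and $e(r)\to0$ if $a>\gamma-2m$.*

**Proposition 10.** *Almost surely the following hold for all $A\in\mathfrak A$.*

*(a) For every $x\in\mathbb T^d$, the set $\mathcal Z(x,A)$ has positive Lebesgue measure.*

*(b) For every $x$ with rational coordinates, every point of $\mathbb R^q$ is within distance $3$ of $\mathcal Z(x,A)$.*

**Proof of Theorem 3.** We work on the event where Proposition 10 holds and $U\in C^s$ for all $s<\gamma$. Let $a\ge\gamma-2m$ and $x\in\mathcal O$. Suppose that $R$ is a non-zero analytic germ at $(0,Jv(x))$ with $R(t,Ju(x,t))=0$ for small $t$. With $P$ from Proposition 9, the germ
$$\tilde R(t,y)=R(t,P(t)+y)$$
at the origin is also non-zero.

Give $t$ the weight $2m$, and give each component of $y_\nu$ the weight $\gamma-|\nu|>0$. Let $w$ be the least weight of a monomial occurring in the Taylor series of $\tilde R$. Then, locally uniformly in $\xi\in\mathbb R^q$,
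$$r^{-w}\tilde R\big(r^{2m},(r^{\gamma-|\nu|}\xi_\nu)_\nu\big)\to R_0(\xi)\qquad(r\to0),$$
where $R_0$ is the sum of the finitely many terms of weight $w$, evaluated at $t=1$. In a monomial of weight $w$, the exponent of $y$ determines that of $t$. So these terms cannot cancel, and $R_0$ is a non-zero polynomial. By (9), $R_0$ vanishes at every cluster point of $c\,\zeta(x,A,r)+e(r)$.

If $a>\gamma-2m$, it follows that $R_0$ vanishes on $c\,\mathcal Z(x,A)$. This set has positive measure, which is a contradiction. This proves (ii).

For (i), let $x$ be rational. Since $e$ is bounded, Proposition 10(b) shows that every point of $\mathbb R^q$ lies within a fixed distance of a zero of $R_0$. This is impossible far along a ray on which the top-degree part of $R_0$ does not vanish. Hence no such $R$ exists at a rational point. Applying this to the components of $(F-\tilde F)(x,\cdot,\cdot)$ and using analyticity, we get $F(x,\cdot,\cdot)=\tilde F(x,\cdot,\cdot)$ for rational $x$. Continuity in $x$ gives (i).

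If $a<\gamma-2m$, then $v\in C^{a+2m}$. The function $u(x,t)=v(x)$ is a parabolic solution of $\partial_tu=-\lambda(-\Delta)^m(u-v)$ for every $\lambda>0$. These equations all belong to $\mathcal E^a$, which proves (iii). ∎

The remaining results use the following properties of the forward map.

**Proposition 11.** *(a) For any non-integer $\beta>0$, the solution $u_f$ is unique, $\mathcal P$ is open, and $G:\mathcal P\to\mathcal X$ is real analytic. For each $x$, the map $t\mapsto Ju_f(x,t)$ is real analytic on $(0,T)$.*

*(b) If $\beta>2m$, then $\mathbb I_f$ extends to a bounded operator $\mathbb H^{-2m}\to L^2(\mu)$ that depends smoothly on $f\in\mathcal P$ in operator norm. For $f,f'$ in a compact subset of $\mathcal P$,*
$$\|G(f)-G(f')\|_{L^2(\mu)}\lesssim\|f-f'\|_{-2m}.$$

**Proof of Corollary 4.** Let $y$ be a null vector of the matrix. Then $\Phi(Ju(x,t))y=0$ on $(t_0,t_1)$. By Proposition 11(a), applied with a small $\beta$, this holds on $(0,T)$. Theorem 3(ii) and analyticity give $\Phi(z)y=0$ for all $z$. Since the $\Phi_j$ are linearly independent, $y=0$. ∎

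**Proof of Theorem 5.** The upper bound is Proposition 11(b). Write $f-f_0=(h_1,h_2)$, $w=u_f-u_{f_0}$ and $\Xi=\Phi(Ju_{f_0})$. Subtracting the two equations gives
$$\partial_tw-\mathcal Lw=\Xi h_1,\qquad w(0)=h_2,$$
where $\mathcal L$ has the coefficients $\int_0^1\partial_{z_\nu}F_\theta(x,Ju_{f_0}+sJw)\,ds$. These are bounded in $\mathcal C^\beta$, uniformly over $\mathcal K$. Since $\beta>2m$, the formal adjoint $\mathcal L^*$ is bounded from $H^{2m,1}$ to $L^2$. We do not need $\mathcal L$ to be parabolic. For $\varphi\in H^{2m,1}$ with $\varphi(T)=0$, integration by parts gives
$$\int_Q\Xi h_1\cdot\varphi+\int_{\mathbb T^d}h_2\cdot\varphi(0)=\int_Qw\cdot(-\partial_t-\mathcal L^*)\varphi.\tag{10}$$
The right side is at most $C\|w\|_{L^2}\|\varphi\|_{H^{2m,1}}$ in absolute value.

Let $\eta(t)=t(T-t)$ and $\mathcal M(x)=\int_0^T\eta\,\Xi^\top\Xi\,dt$. As $f_0$ is exciting, $\mathcal M$ is invertible and $\mathcal M^{-1}\in C^\beta$. For $\phi\in H^{2m}$ take $\varphi=\eta\,\Xi\mathcal M^{-1}\phi$. Then $\|\varphi\|_{H^{2m,1}}\lesssim\|\phi\|_{H^{2m}}$, and the left side of (10) equals $\int h_1\cdot\phi$. Hence
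$$\|h_1\|_{H^{-2m}}\lesssim\|w\|_{L^2}.$$
Next, for $\phi\in H^m$ take $\varphi=(1-t/T)e^{-t(-\Delta)^m}\phi$, so that $\|\varphi\|_{H^{2m,1}}\lesssim\|\phi\|_{H^m}$. This gives
$$\|h_2\|_{H^{-m}}\lesssim\|w\|_{L^2}+\|h_1\|_{H^{-2m}}.$$
This proves (7). The constants are uniform on compact sets because $\mathcal M$ depends continuously on $f_0$.

The function $w=\mathbb I_{f_0}h$ satisfies (10) with $\mathcal L$ the linearisation of (4) at $u_{f_0}$. So the same argument gives the lower bound for $\mathbb I_{f_0}$.

Conversely, suppose that $f_0$ is not exciting. Then $\Xi(x_0,t)y=0$ for all $t$, for some point $x_0$ and unit vector $y$. Let $\phi_\epsilon=\epsilon^{-d/2}\phi((\cdot-x_0)/\epsilon)$ for a non-zero test function $\phi$, and put $h_\epsilon=(y\Delta^m\phi_\epsilon,0)$. The $\phi_\epsilon$ have constant $L^2$ norm and tend weakly to zero, so $\|h_\epsilon\|_{-2m}$ stays bounded below. By (10), and (2) for the adjoint equation,
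$$\|\mathbb I_{f_0}h_\epsilon\|_{L^2}\lesssim\sup_{\|\varphi\|_{H^{2m,1}}\le1}\Big|\int_Q\phi_\epsilon\,\Delta^m(\Xi y\cdot\varphi)\Big|.$$
The term in which all derivatives fall on $\varphi$ is $O(\epsilon)$, since $\Xi y=O(\epsilon)$ on the support of $\phi_\epsilon$. In the other terms, Sobolev embedding bounds the factor multiplying $\phi_\epsilon$ in $L^2((0,T);L^s)$ for some $s>2$. These terms tend to zero by Hölder's inequality. Thus $\mathbb I_{f_0}$ is not bounded below. ∎

**Proof of Theorem 6.** We use the following general result ([17, Theorem 1.3.2] and its proof; see also [6, Theorem 13]). Let $\epsilon_N\to0$ with $N\epsilon_N^2\to\infty$, and write $d_G(f,f')=\|G(f)-G(f')\|_{L^2(\mu)}$. Let $\mathcal A_N$ be sets such that $\|G(f)\|_\infty$ is uniformly bounded on $\mathcal A_N\cup\{f_0\}$. Suppose that

1. $\Pi_N(f\in\mathcal A_N:d_G(f,f_0)\le\epsilon_N)\ge e^{-C_1N\epsilon_N^2}$;
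2. $\Pi_N(\mathcal A_N^c)\le e^{-C_2N\epsilon_N^2}$;
3. $\mathcal A_N$ can be covered by $e^{N\epsilon_N^2}$ balls of $d_G$-radius $C_3\epsilon_N$.

Then for $0<D<C_2-C_1-2$ there is $L$ such that, with probability tending to one,
$$\begin{gathered}\int e^{\ell_N(f)-\ell_N(f_0)}d\Pi_N(f)\ge e^{-(C_1+2)N\epsilon_N^2},\\ \Pi_N\big(f\in\mathcal A_N:d_G(f,f_0)\le L\epsilon_N\mid\mathbf D_N\big)\ge1-e^{-DN\epsilon_N^2}.\end{gathered}\tag{11}$$
The probability bounds in its proof depend only on the constants in the hypotheses. All constants below are uniform in $f_0\in\mathcal F$.

Define the norm
$$\|f\|_*^2=\sum_j\lambda_j^{2b}\min(\lambda_j,K)^{2(\alpha-b)}f_j^2,$$
which satisfies $\|f\|_b\le\|f\|_*\le\|f\|_\alpha$. Splitting the frequencies at $K$ gives
$$\|h\|_s\le K^{s+2m}\|h\|_{-2m}+K^{s-\alpha}\|h\|_*,\qquad-2m\le s\le b.\tag{12}$$
We take $\mathcal A_N=\{f\in\Theta:\|f\|_*\le M\}$. These sets lie in $\Theta\cap\{\|f\|_b\le M\}$, a compact subset of $\mathcal P$, on which $G$ is bounded.

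Under $\Pi_N'$ we have $K^d\|f\|_*^2=\sum\kappa_jg_j^2$ with $\kappa_j=\min(1,K/\lambda_j)^{2(\alpha-b)}$. Since $\alpha-b>d/2$, we have $\sum\kappa_j\lesssim K^d$. The inequality $\mathbb Ee^{\kappa_jg_j^2/4}\le e^{\kappa_j/2}$ then yields
$$\Pi_N'(\|f\|_*>M)\le e^{-(M^2/4-C)K^d}.\tag{13}$$

To verify condition 1, require that $|g_j|\le(\lambda_j/K)^{\alpha+2m}$ whenever $\lambda_j\le K$. This has probability at least $e^{-CK^d}$, because $\sum_{\lambda_j\le K}\log(K/\lambda_j)\lesssim K^d$. Independently, the remaining frequencies have $\|\cdot\|_*$-norm at most $C$ with probability at least $1/2$. Hence, for a suitable $C$, the symmetric set
$$\mathcal S=\{h:\|h\|_{-2m}\le C\delta_N,\ \|h\|_*\le C\}$$
has $\Pi_N'(\mathcal S)\ge e^{-CK^d}$. The Cameron–Martin theorem gives
$$\Pi_N'(f_0+\mathcal S)\ge e^{-K^d\|f_0\|_\alpha^2/2}\,\Pi_N'(\mathcal S).$$
By (12), $\mathcal S$ shrinks to zero in $\mathbb H^b$. So $f_0+\mathcal S\subset\mathcal A_N$ for large $N$ and $M$. Proposition 11(b) now gives condition 1, with $\epsilon_N$ a multiple of $\delta_N$ and with constants independent of $M$. We also obtain $\Pi_N'(\Theta)\ge e^{-C_1N\epsilon_N^2}$.

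This last bound and (13) give condition 2 with any prescribed $C_2$, once $M$ is large.

For condition 3, each $f\in\mathcal A_N$ is within $\|\cdot\|_{-2m}$-distance $M\delta_N$ of its projection onto the frequencies $\lambda_j\le K$. The projection lies in the ball of radius $M$ in $\mathbb H^\alpha$. The $\epsilon$-entropy of that ball in $\mathbb H^{-2m}$ is at most $C(M/\epsilon)^{d/(\alpha+2m)}$. Taking $\epsilon$ to be a large multiple of $\delta_N$ and using Proposition 11(b) gives condition 3.

By (11) and Theorem 5, for $L$ large and with probability tending to one, the set
$$\mathcal U_N(L)=\{f\in\Theta:\|f\|_*\le L,\ \|f-f_0\|_{-2m}\le L\delta_N\}\tag{14}$$
has posterior mass at least $1-e^{-DN\epsilon_N^2}$. On this set (12) gives $\|f-f_0\|_s\lesssim K^{s-\alpha}$, which is the first claim.

For the posterior mean, Fubini's theorem gives
$$\mathbb E_{f_0}^N\int\|f-f_0\|_b^2\,e^{\ell_N(f)-\ell_N(f_0)}d\Pi_N=\int\|f-f_0\|_b^2\,d\Pi_N\lesssim e^{C_1N\epsilon_N^2}.$$
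By Markov's inequality and (11), the posterior second moment of $\|f-f_0\|_b$ is at most $e^{(2C_1+3)N\epsilon_N^2}$ with probability tending to one. Choose $D>2C_1+3$. By the Cauchy–Schwarz inequality, the complement of $\mathcal U_N(L)$ then contributes an exponentially small amount to the posterior mean of $\|f-f_0\|_s$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 7.** Fix a non-zero $\phi\in C_c^\infty((0,1)^d)$. For signs $\omega_l=\pm1$, indexed by $l\in\{0,\dots,\lfloor K\rfloor\}^d$, define $\theta^\omega$ by adding to the $j$th component of $\theta_0$ the function
$$h^\omega(x)=\kappa K^{-\alpha}\sum_l\omega_l(\Delta^m\phi)(Kx-l)=\kappa\delta_N\,\Delta^m\Big[\sum_l\omega_l\phi(Kx-l)\Big].$$
The summands have disjoint supports, so $\|h^\omega\|_{C^k}\lesssim\kappa K^{k-\alpha}$ for each integer $k$. By interpolation, the $C^\alpha$ and $H^\alpha$ norms of $h^\omega$ are $O(\kappa)$. The second expression gives $\|h^\omega\|_{H^{-2m}}\lesssim\kappa\delta_N$.

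For small $\kappa$, the pairs $(\theta^\omega,v)$ with $v\in\mathcal V$ lie in a fixed compact subset of $\mathcal P$. The chain rule for the Kullback–Leibler divergence and Proposition 11(b) give, for any rule for choosing the $v_i$,
$$\mathrm{KL}(P_{\theta^\omega}^N,P_{\theta_0}^N)\le\frac N2\sup_{v\in\mathcal V}\|G(\theta^\omega,v)-G(\theta_0,v)\|^2_{L^2(\mu)}\le C\kappa^2K^d.$$
By the Varshamov–Gilbert lemma [23, Chapter 2], there are at least $e^{c_1K^d}$ sign vectors whose functions $h^\omega$ are $c_1\kappa K^{-\alpha}$-separated in $L^2$. By Fano's inequality, every test between them has maximal error probability at least
$$1-\frac{C\kappa^2K^d+\log2}{c_1K^d}.$$
This exceeds $1/2$ for small $\kappa$ and large $N$. The claim follows with $c_*=c_1\kappa/3$. ∎

**Proof of Theorem 8.** We compute the posterior Laplace transform by shifting the prior, as in [4, 16].

*1. The least favourable direction.* By Theorem 5, $\|\mathbb I_{f_0}h\|_{L^2(\mu)}$ is an equivalent Hilbert norm on $\mathbb H^{-2m}$. So $\mathbb I_{f_0}^*\mathbb I_{f_0}$ is an isomorphism from $\mathbb H^{-2m}$ onto its dual. Put $\tilde\psi=(\mathbb I_{f_0}^*\mathbb I_{f_0})^{-1}\psi$ and $S_0=\mathbb I_{f_0}\tilde\psi$. Then
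$$\langle\mathbb I_{f_0}h,S_0\rangle_{L^2(\mu)}=\Psi(h),\qquad\|S_0\|^2_{L^2(\mu)}=\sigma_\psi^2.\tag{15}$$

The model commutes with spatial translations $\tau_y$, so
$$\tau_y\tilde\psi=(\mathbb I_{\tau_yf_0}^*\mathbb I_{\tau_yf_0})^{-1}\tau_y\psi.$$
Choose an integer $k\in[b+2m,\alpha-b]$. The map $y\mapsto\tau_yf_0$ is $C^k$ into $\mathbb H^b\subset\mathcal B$. By Proposition 11(b), $y\mapsto\tau_y\tilde\psi$ is therefore $C^k$ into $\mathbb H^{-2m}$. Thus $\tilde\psi\in\mathbb H^{k-2m}\subset\mathbb H^b$, and $S_0\in\mathcal X$.

Define
$$\hat\Psi_N=\Psi(f_0)+\frac1N\sum_iW_i\cdot S_0(Z_i).$$
Its limit law follows from the central limit theorem.

*2. Expansion of the likelihood.* Fix $s\in\mathbb R$. Let $\tilde\psi_K$ be the projection of $\tilde\psi$ onto the frequencies $\lambda_j\le K$, and set $h_N=s\tilde\psi_K/\sqrt N$. For $f$ in the set $\mathcal U_N(L)$ from (14), write
$$w_f=G(f)-G(f_0),\qquad S_f=\int_0^1\mathbb I_{f-\lambda h_N}\tilde\psi_K\,d\lambda.$$
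Then $G(f)-G(f-h_N)=sS_f/\sqrt N$, and
$$\ell_N(f)-\ell_N(f-h_N)=\frac s{\sqrt N}\sum_i\big(W_i-w_f(Z_i)\big)\cdot S_f(Z_i)+\frac{s^2}{2N}\sum_i|S_f(Z_i)|^2.\tag{16}$$
Uniformly on $\mathcal U_N(L)$ we have $\|f-f_0\|_b\lesssim K^{b-\alpha}=o(K^{-d/2})$. So $w_f\to0$ and $S_f\to S_0$ uniformly in $\mathcal X$, and multiplication is continuous in this space.

For $d/2<\beta'<\beta$, the Hilbert space $\mathcal H=H^1((0,T);H^{\beta'})$ satisfies $\mathcal X\subset\mathcal H\subset C(\overline Q)$. The functionals
$$\phi\mapsto\frac1{\sqrt N}\sum_iW_i\cdot\phi(Z_i),\qquad\phi\mapsto\frac1{\sqrt N}\sum_i\Big(\phi(Z_i)-\int\phi\,d\mu\Big)$$
are normalised sums of independent centred elements of $\mathcal H^*$ with bounded second moments. Their norms are therefore $O_P(1)$. Applying them to $S_f-S_0$, $w_f\cdot S_f$ and $|S_f|^2$ shows that (16) equals
$$s\sqrt N\big(\hat\Psi_N-\Psi(f_0)\big)-s\sqrt N\langle w_f,S_f\rangle_{L^2(\mu)}+\tfrac12s^2\sigma_\psi^2+o_P(1),$$
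uniformly on $\mathcal U_N(L)$.

By Proposition 11(b), $\sqrt N\|w_f\|_{L^2}\lesssim K^{d/2}$, and
$$\begin{aligned}\|S_f-S_0\|_{L^2}&\lesssim\|f-f_0\|_b+\|h_N\|_b+\|\tilde\psi_K-\tilde\psi\|_{-2m}=o(K^{-d/2}),\\ \|w_f-\mathbb I_{f_0}(f-f_0)\|_{L^2}&\lesssim\|f-f_0\|_b\,\|f-f_0\|_{-2m}=o(N^{-1/2}).\end{aligned}$$
With (15) this gives, uniformly on $\mathcal U_N(L)$,
$$\ell_N(f)+s\sqrt N\big(\Psi(f)-\hat\Psi_N\big)=\ell_N(f-h_N)+\tfrac12s^2\sigma_\psi^2+o_P(1).\tag{17}$$

*3. Shift of the prior.* Under $\Pi_N'$, the law of $f-h_N$ has density $\exp(-K^d\langle f,h_N\rangle_\alpha-\frac12K^d\|h_N\|_\alpha^2)$. Since $h_N$ has no frequencies above $K$,
$$|\langle f,h_N\rangle_\alpha|\le\|f\|_*\|h_N\|_\alpha,\qquad K^d\|h_N\|_\alpha\lesssim K^{d+\alpha-b}N^{-1/2}=K^{d/2-b-2m}\to0.$$
So the density tends to one uniformly on $\mathcal U_N(2L)$. For large $N$,
$$\mathcal U_N(L/2)\subset\mathcal U_N(L)-h_N\subset\mathcal U_N(2L).$$
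If $L$ is large, all these sets have posterior mass tending to one. Exponentiating (17), integrating over $\mathcal U_N(L)$ and changing variables gives
$$\mathbb E^{\Pi_N}\Big[e^{s\sqrt N(\Psi(f)-\hat\Psi_N)}\,\Big|\,\mathbf D_N,\ f\in\mathcal U_N(L)\Big]\to e^{s^2\sigma_\psi^2/2}$$
in probability, for every $s$. Convergence of Laplace transforms in probability implies weak convergence in probability [4]. Removing the conditioning changes the posterior by $o_P(1)$ in total variation. ∎

### 4.2 Proofs of the Propositions

Fix $A\in\mathfrak A$. The function $e^{A(i\xi)}$ is a Schwartz function that depends smoothly on $A$. So $E_t=e^{tA(\partial)}$ is convolution on $\mathbb R^d$ with a kernel $\Gamma_t(y)=t^{-d/2m}\Gamma_1(t^{-1/2m}y)$, and
$$\int|\partial^\nu\Gamma_t(y)|\,|y|^s\,dy\lesssim t^{(s-|\nu|)/2m},\qquad s\ge0.\tag{18}$$
Let $\mathcal Dh(t)=\int_0^tE_\tau h(t-\tau)\,d\tau$. Both $E_t$ and $\mathcal D$ send polynomials to polynomials in $(x,t)$.

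Put $\rho=|x|+t^{1/2m}$. For $s>0$, let $\mathcal T^s$ be the class of bounded functions $h$ on $\mathbb R^d\times[0,T]$ with the following property: for each $0<s'<s$ there is a polynomial $P$ with $h-P=O(\rho^{s'})$ as $\rho\to0$. We discard from $P$ the monomials of parabolic degree at least $s'$. The bound $|h-P|\lesssim\rho^{s'}$ then holds everywhere.

**Lemma 12.** *(a) If $h\in\mathcal T^s$ is independent of $t$, then $E_th\in\mathcal T^s$.*

*(b) If $h\in\mathcal T^s\cap\mathcal C^\epsilon$ for some $\epsilon\in(0,1)$, then $\partial^\nu\mathcal Dh\in\mathcal T^{s+2m-|\nu|}$ for $|\nu|\le2m$.*

**Proof.** Boundedness follows from (18). When $|\nu|=2m$ we also use $\int\partial^\nu\Gamma_\tau=0$ and the Hölder continuity of $h$.

Let $\tilde h=h-P$, with $|\tilde h|\lesssim\rho^{s'}$. For $0<\tau\le t$, (18) gives
$$|\partial^\nu E_\tau\tilde h(t-\tau)(x)|\lesssim\tau^{-|\nu|/2m}\rho(x,t)^{s'}.$$
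This proves (a), and after integration in $\tau$ it proves (b) for $|\nu|<2m$.

For $|\nu|=2m$ and $\rho\le1$, the cancellation of the kernel and Hölder continuity also bound the left side by $C\tau^{-1+\epsilon/2m}$. A geometric mean of the two bounds is $C\tau^{-1+\vartheta\epsilon/2m}\rho^{(1-\vartheta)s'}$. This is integrable in $\tau$ for every $\vartheta>0$, which finishes the proof. ∎

**Proof of Proposition 9.** We move the given point to the origin, regard periodic functions as functions on $\mathbb R^d$, and put $z_0=Jv(0)$. Let $\chi$ be a smooth cut-off supported in a small ball in $\mathcal O$ and equal to one near the origin. Choose $0<\epsilon<\min(\gamma-2m,1)$ with $\chi u\in\mathcal C^{2m+\epsilon}$. Then $h=(\partial_t-A(\partial))(\chi u)$ belongs to $\mathcal C^\epsilon\subset\mathcal T^\epsilon$, and
$$\chi u=E_t(\chi v)+\mathcal Dh.\tag{19}$$
Near the origin $h=F^\circ(x,t,Ju)$, where
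$$F^\circ(x,t,z)=F(x,t,z)-\sum_{|\nu|=2m}A_\nu z_\nu.$$
Let $h_0(x)=\chi(x)F^\circ(x,0,z_0)$. It belongs to $C^a$, and hence to $\mathcal T^{\gamma-2m}$. We claim that
$$h\in\mathcal T^s\ \text{ and }\ 0<s\le\gamma-2m\quad\Longrightarrow\quad h-h_0\in\mathcal T^{s+\epsilon}.\tag{20}$$

Indeed, $\partial^\nu(\chi v)\in\mathcal T^{\gamma-|\nu|}$. So (19) and Lemma 12 give $\partial^\nu(\chi u)\in\mathcal T^{s+2m-|\nu|}$. For $0<s'<s$ choose a polynomial $\tilde P(x,t)$ with
$$\partial^\nu u-\tilde P_\nu=O(\rho^{s'+2m-|\nu|}).$$
Then $\tilde P(0,0)=z_0$, and both $Ju$ and $\tilde P$ are within $O(\rho^\epsilon)$ of $z_0$. By the choice of $A$, the derivatives $\partial_{z_\nu}F^\circ$ with $|\nu|=2m$ vanish at $(0,0,z_0)$. They are therefore $O(\rho^\epsilon)$ on the segment joining $Ju$ to $\tilde P$. The components with $|\nu|<2m$ differ by $O(\rho^{s'+1})$. The mean value theorem gives
$$h=F^\circ(x,t,\tilde P)+O(\rho^{s'+\epsilon}).$$

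Now expand $F^\circ$ in $(t,z)$ about $(0,z_0)$. Up to $O(\rho^{a+1})$, the difference $F^\circ(x,t,\tilde P)-F^\circ(x,0,z_0)$ is a finite sum of $C^a$ functions of $x$, each multiplied by a polynomial that vanishes at the origin. It is thus a polynomial up to $O(\rho^{a+1})$. Since $a+1\ge s+\epsilon$, this proves (20).

As $h_0\in\mathcal T^{\gamma-2m}$, finitely many applications of (20) give $h\in\mathcal T^{\gamma-2m}$. One more gives $h-h_0\in\mathcal T^{\gamma-2m+\epsilon}$. Rewrite (19) as
$$\chi u=cE_tU+E_t(\chi v-cU)+\mathcal D(h-h_0)+\mathcal Dh_0,$$
apply $\partial^\nu$, and evaluate at $(0,t)$ with $t=r^{2m}$.

* By (8), the first term gives a polynomial in $t$ plus $cr^{\gamma-|\nu|}\zeta_\nu(0,A,r)$.
* The function $\chi v-cU$ equals $V\in C^{\gamma'}$ near the origin. So, by Lemma 12, the second and third terms give polynomials in $t$ plus $o(r^{\gamma-|\nu|})$.
* The function $h_0$ differs from a polynomial by $O(|x|^a)$. By (18), the last term gives a polynomial in $t$ plus a remainder of order
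$$\int_0^t\tau^{(a-|\nu|)/2m}d\tau\lesssim r^{a+2m-|\nu|}.$$

This proves (9) and both claims on $e$. Letting $r\to0$ shows that $P(0)=z_0$. ∎

**Proof of Proposition 10.** The set $\mathfrak A$ is a countable union of closed balls, so we may restrict $A$ to one such ball $\mathfrak B$. The constants below are uniform in $x\in\mathbb T^d$ and $A\in\mathfrak B$.

*1. Covariances.* The Gaussian vector $\zeta(x,A,r)$ is obtained from $U$ by the Fourier multiplier $r^{-\gamma}\mathfrak m(rk)$, where
$$\mathfrak m_\nu(\xi)=(i\xi)^\nu\Big(e^{A(i\xi)}-\sum_{2ml+|\nu|<\gamma}\frac{A(i\xi)^l}{l!}\Big).$$
Let $\kappa=\operatorname{dist}(\gamma,\mathbb Z)>0$ and $\omega(s)=\min(s,1/s)^\kappa$. The multiplier vanishes to order at least $\lceil\gamma\rceil$ at zero and grows at most like $|\xi|^{\lfloor\gamma\rfloor}$. Hence
$$|\mathfrak m(\xi)|\lesssim|\xi|^\gamma\omega(|\xi|).\tag{21}$$
The same bound holds for its derivatives in $A$. For $r'\le r$ we have $\omega(r|k|)\omega(r'|k|)\le(r'/r)^{\kappa/2}\omega(r|k|)^{1/2}$. Summing over dyadic shells,
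$$\big|\operatorname{Cov}\big(\zeta(x,A,r),\zeta(x,A,r')\big)\big|\lesssim\sum_{k\ne0}|k|^{-d}\omega(r|k|)\omega(r'|k|)\lesssim(r'/r)^{\kappa/2}.\tag{22}$$

For a unit vector $y\in\mathbb R^q$,
$$\operatorname{Var}\big(y\cdot\zeta(x,A,r)\big)\gtrsim r^d\sum_{|rk|\le1}|y^\top\mathfrak m(rk)|^2\to\int_{|\xi|\le1}|y^\top\mathfrak m(\xi)|^2d\xi$$
as $r\to0$, uniformly in $y$ and $A$. Suppose the integral vanished. By analyticity, $\big(\sum y_\nu^\top(i\xi)^\nu\big)e^{A(i\xi)}$ would then be a polynomial. It tends to zero at infinity, so it would vanish identically. As $e^{A(i\xi)}$ is invertible, this forces $y=0$. By compactness, the variance is therefore bounded below for small $r$.

Take $r_j=\Lambda^{-j}$ for $j\ge1$, and write $\zeta^j=\zeta(x,A,r_j)$. For $\Lambda$ large, (22) makes the off-diagonal covariance blocks summably small. So there are $c_0,C_0>0$ such that
$$c_0I\le\operatorname{Cov}(\zeta^1,\dots,\zeta^{2l})\le C_0I\qquad\text{for all }l.\tag{23}$$

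*2. A bound on a net.* Put $\sigma=\kappa/2$. Almost surely $U\in C^{\lfloor\gamma\rfloor+\sigma}$. The kernel $\Gamma_t$ is Lipschitz in $A$ with values in $L^1$, uniformly in $t$. So (8) gives
$$|\zeta(x,A,r)-\zeta(x',A',r)|\le C_U\,r^{-\gamma}\big(|x-x'|+|A-A'|\big)^\sigma\tag{24}$$
with a finite random constant $C_U$. Let $\mathcal G_l$ be a net in $\mathbb T^d\times\mathfrak B$ of mesh $\Lambda^{-2l(\gamma+1)/\sigma}$, with at most $e^{C_1l}$ points. Moving to a nearest point of $\mathcal G_l$ changes each of $\zeta^1,\dots,\zeta^{2l}$ by at most $C_U\Lambda^{-2l}$.

Fix $(x,A)$ and a Borel set $\Omega\subset\mathbb R^q$. The upper bound in (23) controls exponential moments, and the lower bound controls the joint density of any $l$ of the $\zeta^j$. Thus
$$\Pr\Big(\sum_{j\le2l}|\zeta^j|^2>\tfrac12L^2l\Big)\le2^{ql}e^{-L^2l/(8C_0)},$$
$$\Pr\big(\zeta^j\in\Omega\text{ for at least }l\text{ indices }j\le2l\big)\le4^l\big((2\pi c_0)^{-q/2}|\Omega|\big)^l.$$
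Choose $L$ large and $\epsilon_0>0$ small, so that both bounds are at most $e^{-(C_1+1)l}$ when $|\Omega|\le\epsilon_0$.

Call $\Omega$ *admissible* if it is a finite union of open rational cubes and $|\Omega|\le\epsilon_0$. There are countably many such sets. Let $B_L$ be the closed ball of radius $L$ in $\mathbb R^q$. By the Borel–Cantelli lemma, almost surely, for every admissible $\Omega$ and all large $l$, every point of $\mathcal G_l$ satisfies
$$\#\{j\le2l:\zeta^j\in B_L\}\ge3l/2,\qquad\#\{j\le2l:\zeta^j\in\Omega\}<l.\tag{25}$$

*3. Proof of (a).* On this event, suppose that $\mathcal Z(x,A)$ is a null set for some $(x,A)$. The compact null set $\mathcal Z(x,A)\cap B_L$ is contained in an admissible $\Omega$. The compact set $B_L\setminus\Omega$ contains no cluster point. So there are $j_0$ and $\eta>0$ such that $\zeta(x,A,r_j)$ is at distance more than $\eta$ from it for all $j>j_0$.

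For large $l$, at the point of $\mathcal G_l$ nearest to $(x,A)$, at most $j_0$ of the vectors $\zeta^1,\dots,\zeta^{2l}$ therefore lie in $B_L\setminus\Omega$. By (25), at least $l/2$ of them do. This is a contradiction.

*4. Proof of (b).* Fix $x$, $y\in\mathbb Q^q$ and $A_0\in\mathfrak B$. By (23) there is $p_0>0$ such that
$$\Pr\big(|\zeta(x,A_0,r_j)-y|\le1\big)\ge2p_0\qquad\text{for all }j.$$
By (21) for the derivatives in $A$, and Sobolev embedding on $\mathfrak B$, the Lipschitz constant of $A\mapsto\zeta(x,A,r_j)$ has expectation bounded in $j$. So $A_0$ has a neighbourhood $\mathfrak B'$ in $\mathfrak B$ such that
$$\Delta_j=\sup_{A\in\mathfrak B'}|\zeta(x,A,r_j)-y|$$
is at most $2$ with probability at least $p_0$, for every $j$. It follows that $\Pr(\liminf_j\Delta_j\le2)\ge p_0$.

By (21), changing finitely many of the $g_k,g_k'$ does not change $\liminf_j\Delta_j$. By Kolmogorov's zero–one law the probability is therefore one. Covering $\mathfrak B$ by finitely many such neighbourhoods, and letting $x$ and $y$ range over the rational points, proves (b). ∎

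**Proof of Proposition 11.** (a) Suppose that two parabolic solutions agree on a maximal interval $[0,t_*]$ with $t_*<T$. Their difference solves a homogeneous linear system whose coefficients are averages of $\partial_zF_\theta$, as in the proof of Theorem 5. This system is parabolic at time $t_*$, and hence for a short time afterwards. By (2) the solutions agree beyond $t_*$, a contradiction. This proves uniqueness.

The $\Phi_j$ extend holomorphically to a neighbourhood of $\mathbb R^q$, so composition with them is analytic on the Banach algebra $\mathcal C^\beta$. The map
$$(\lambda,f,u)\mapsto\big(\partial_tu-\lambda F_\theta(\cdot,Ju),\ u(0)-v\big)$$
is therefore analytic from $\mathbb R\times\mathcal B\times\mathcal X$ to $\mathcal C^\beta\times C^{\beta+2m}$. By (2), its derivative in $u$ at $(1,f,u_f)$ is invertible. Since $\mathfrak A$ is open, the analytic implicit function theorem shows that $\mathcal P$ is open and that the solution is analytic in $(\lambda,f)$.

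For analyticity in time we use Angenent's parameter argument [1]. On a shorter interval $[0,T']$ and for $\lambda$ near one, uniqueness identifies the solution with $u_f(x,\lambda t)$. So $\lambda\mapsto Ju_f(x,\lambda t)$ is analytic near $\lambda=1$ for every $t\in(0,T)$.

(b) Let $\mathcal L_f=\sum\partial_{z_\nu}F_\theta(x,Ju_f)\partial^\nu$. Its coefficients depend smoothly on $f$ in $\mathcal C^\beta$. Since $\beta>2m$, the formal adjoint $\mathcal L_f^*$ has Hölder continuous coefficients. Its leading coefficients are the transposes of those of $\mathcal L_f$, so they lie in $\mathfrak A$. By (2) with time reversed,
$$-\partial_t-\mathcal L_f^*:\ \{\varphi\in H^{2m,1}:\varphi(T)=0\}\to L^2(Q)$$
is an isomorphism. It depends smoothly on $f$, and so does its inverse $g\mapsto\varphi_{f,g}$.

For $h=(h_1,h_2)\in\mathcal B$, the function $w=\mathbb I_fh$ solves $\partial_tw-\mathcal L_fw=\Phi(Ju_f)h_1$ with $w(0)=h_2$. Integration by parts gives
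$$\int_Q\mathbb I_fh\cdot g=\int_{\mathbb T^d}h_1\cdot\int_0^T\Phi(Ju_f)^\top\varphi_{f,g}\,dt+\int_{\mathbb T^d}h_2\cdot\varphi_{f,g}(0).$$
The functions paired with $h_1$ and $h_2$ define a bounded operator of $g$ from $L^2(Q)$ to $H^{2m}\times H^m$, the dual of $\mathbb H^{-2m}$. This operator depends smoothly on $f$, and the first claim follows by duality.

Finally, let $\mathcal K\subset\mathcal P$ be compact. For some $\eta>0$, its $\eta$-neighbourhood in $\mathcal B$ lies in $\mathcal P$, and the operator norm of $\mathbb I_f$ is bounded there. If $\|f-f'\|_{\mathcal B}<\eta$, the Lipschitz bound follows by integrating the derivative along the segment from $f'$ to $f$. The remaining pairs form a compact set on which $\|f-f'\|_{-2m}$ is bounded below. For these pairs the bound follows because $G$ is bounded on $\mathcal K$. ∎
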